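# Sharp Hausdorff Error of Loss-Optimal Bézier Simplices in Strongly Convex Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pareto set of an $M$-objective problem can be learned by minimizing the average weighted sum of the objectives over Bézier simplices of degree $D$. Existing guarantees for this method describe how fast stochastic gradient descent reaches the minimizer. We determine how far the minimizer itself can be from the Pareto set. Fix $M$, let the weights be uniform, and let the objectives be smooth and strongly convex, with Hölder regularity of order $s\ge2$. We prove that the worst-case Hausdorff distance is $\Theta(D^{M-1/2-s})$. Under the standard assumptions ($s=2$), the error is therefore $\Theta(D^{-1/2})$ for two objectives. For three or more objectives, it is unbounded in $D$ on a single problem with condition number arbitrarily close to one. The upper bound improves the known general estimate by a factor $\sqrt D$. The same worst-case rate holds with high probability for the empirical loss with sufficiently many samples. Finally, when $M>4s+6$, the worst-case error diverges for every choice of weight distribution that determines a unique minimizer.

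## 1 INTRODUCTION

Let $f_1,\dots,f_M\colon\mathbb R^L\to\mathbb R$ be strongly convex, where $M\ge2$. We study the problem
$$\underset{x\in\mathbb R^L}{\text{minimize}}\quad f(x):=(f_1(x),\dots,f_M(x))^\top .$$
Its Pareto set $X^*(f)$ consists of the points at which no objective can be decreased without increasing another. This set is traced out by the minimizers $x^*(t)$ of $t^\top f$ as the weight $t$ ranges over the probability simplex $\Delta$.

Kobayashi et al. (2019) introduced Bézier simplices as models of such sets and proved a universal approximation theorem. Tanaka et al. (2020) studied the risk of fitting them to data. Hikima et al. (2025) train a Bézier simplex $b$ directly on a sampled version of the loss
$$\mathscr L(b):=\mathbb E_{t\sim U(\Delta)}\big[t^\top f(b(t))\big].$$
Losses of this form are also used with neural models (Navon et al., 2020). Hikima et al. prove convergence of a preconditioned stochastic gradient descent (SGD) method toward the minimizer of the sampled loss. In their experiment with two objectives, raising the degree improves the fit at the ends of the Pareto set. It is natural to hope that their theorems can be strengthened to say that the learned hypersurface approaches the whole Pareto set as the degree grows.

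Two lines of work come closest to this question. Dong et al. (2025, Theorem 2.4) bound the uniform error of the minimizer of an averaged loss for general parametric problems. Their bound passes from the mean-square norm to the maximum norm, as in a classical argument of Jackson (see Gorbachev, 2026, Section 6.2). For objectives of regularity $s$, it gives a distance $O(D^{M-s})$. Under the assumptions of Hikima et al., where $s=2$, this does not tend to zero for any $M$.

The second line concerns the *linear* $L^2$ projection onto polynomials on $\Delta$. Its norm on continuous functions has order $D^{M-3/2}$ (Dai and Xu, 2009, Corollary 2.9), and sharp estimates for its boundary values are known (Chernov, 2012; Melenk and Wurzer, 2014). These results suggest an exponent, but they give neither an upper nor a lower bound here. The minimizer of $\mathscr L$ solves a nonlinear system and is in general not the projection of $x^*$. Moreover, the errors of interest can be large, so we cannot linearize around $x^*$.

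Our contributions, for fixed $M$ and smooth strongly convex objectives of regularity $s\ge2$, are the following.

(i) We construct problems on which the exact minimizer of $\mathscr L$ contains a point at distance $\Omega(D^{M-1/2-s})$ from the Pareto set. When $s<M-1/2$, the distance is unbounded on a single problem. Thus the hoped-for strengthening is false for every $M\ge3$.

(ii) We prove the matching upper bound for every condition number and every number of variables, without a logarithmic factor. Both worst-case bounds carry over, with high probability, to the empirical loss with at least $CD^{2M-1}$ samples.

(iii) We show that changing the weight distribution cannot remove the failure when $M>4s+6$. For every distribution with a unique minimizer, including finitely supported ones, some problem has error $\Omega(D^{(M-6)/4-s})$.

**Notation** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a derivative. We write $e_m$ for the $m$th unit vector, and $f_t:=\sum_m t_mf_m$ for any $t\in\mathbb R^M$. The uniform average over $\Delta$ is $\mathbb E$, and the maximum norm over $\Delta$ is $\|\cdot\|_\infty$. The Hausdorff distance is $d_H$. Positive constants $C,c$ may change from line to line. They may depend on $M$ and on the parameters in the assumptions, but never on $D$ or $L$.

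## 2 PRELIMINARIES

### 2.1 Probability Simplex

Let $\Delta:=\{t\in\mathbb R^M\mid t_m\ge0,\ \sum_mt_m=1\}$ and $x^*(t):=\operatorname{argmin}_xf_t(x)$.

**Theorem 2.1** (Mizota et al. (2021); see Hikima et al. (2025, Theorem 2.1))**.** *If all $f_m\colon\mathbb R^L\to\mathbb R$ are strongly convex, then $x^*$ maps $\Delta$ continuously onto $X^*(f)$.*

### 2.2 Bézier Simplex

A Bézier simplex of degree $D\ge1$ is a map
$$b(t)=\sum_{d_1+\dots+d_M=D}\binom Dd\,t^d\,p_d,\qquad p_d\in\mathbb R^L .$$
Let $\mathcal P_D$ be the space of real polynomials of degree at most $D$ on $\Delta$. The monomials above form a basis of $\mathcal P_D$, so the Bézier simplices of degree $D$ are exactly the elements of $\mathcal P_D^L$.

### 2.3 Regularity

Write $s\ge2$ as $s=\ell+\beta$, with $\ell$ an integer and $0<\beta\le1$. For $F\in C^\ell$, let $[F]_s$ be the largest of the $\beta$-Hölder constant of $\nabla^\ell F$ and the numbers $\sup\|\nabla^jF\|$ for $2\le j\le\ell$. In particular, $[F]_2$ is the Lipschitz constant of $\nabla F$. Put $|F|_s:=\max\{\sup\|\nabla F\|,[F]_s\}$.

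For smooth $F$ and $\lambda\ge1$, we have
$$\sup\|\nabla^jF\|\le A\lambda^{j-s}\quad(1\le j\le\ell+1)\qquad\Longrightarrow\qquad|F|_s\le2A. \tag{1}$$
Indeed, $\|\nabla^\ell F(x)-\nabla^\ell F(x')\|\le2A\lambda^{-\beta}\min\{1,\lambda\|x-x'\|\}$.

## 3 OUR FRAMEWORK

We call a probability measure $\nu$ on $\Delta$ *$D$-admissible* if no nonzero element of $\mathcal P_D$ vanishes $\nu$-almost everywhere. For an empirical measure, this is the rank condition in Assumption 4.3 of Hikima et al. (2025).

For such a measure and differentiable strongly convex objectives, the loss $\int f_t(b(t))\,d\nu(t)$ has a unique minimizer $b_{D,\nu}$ in $\mathcal P_D^L$. It is characterized by
$$\int\big\langle\nabla f_t(b_{D,\nu}(t)),\phi(t)\big\rangle\,d\nu(t)=0\qquad\text{for all }\phi\in\mathcal P_D^L. \tag{2}$$
We write $b_D$ when $\nu$ is uniform. Any algorithm that minimizes the loss approaches this hypersurface, whatever its stepsize or preconditioner.

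Our hard instances are perturbations of the location problem, one of the benchmarks of Hikima et al.

**Definition 3.1.** Let $0<\eta<1/8$. An *$(\eta,s)$-location problem* has variables $(u,y)\in\mathbb R^M\times\mathbb R$ and objectives
$$f_m(u,y)=\tfrac12\|u-e_m\|^2+\tfrac12y^2+\psi_m(u,y),\qquad|\psi_m|_s\le\eta. \tag{3}$$

## 4 CONVERGENCE ANALYSIS

We state the results here and prove them in the supplementary materials.

**Assumption 4.1.** Each $f_m\colon\mathbb R^L\to\mathbb R$ is $\mu$-strongly convex and has a $\rho$-Lipschitz gradient.

**Assumption 4.2.** For some $s\ge2$ and $B>0$, each $f_m$ satisfies $\|\nabla f_m(0)\|\le B$ and $[f_m]_s\le B$.

The first assumption is that of Hikima et al. It implies the second with $s=2$ and a suitable $B$. An $(\eta,s)$-location problem satisfies both with $\mu=1-\eta$, $\rho=1+\eta$ and $B=2$.

We begin with a standard approximation estimate.

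**Lemma 4.3.** *Under Assumptions 4.1 and 4.2, there is $q\in\mathcal P_D^L$ such that $\|x^*-q\|_\infty\le CD^{1-s}$ and $x^*-q$ is $CD^{2-s}$-Lipschitz on $\Delta$.*

Thus the model always contains a good approximation of the Pareto set. Comparing $b_D$ with $q$ also gives
$$\tfrac\mu2\,\mathbb E\|b_D-x^*\|^2\le\mathscr L(b_D)-\mathscr L(x^*)\le CD^{2-2s}. \tag{4}$$
The uniform error behaves differently.

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, every $D\ge1$ satisfies*
$$d_H\big(b_D(\Delta),X^*(f)\big)\le\|b_D-x^*\|_\infty\le CD^{M-1/2-s},$$
*where $C$ depends only on $M,s,\mu,\rho,B$.*

**Theorem 4.5.** *Fix $M\ge2$, $s\ge2$ and $0<\eta<1/8$.*

*(a) There is $c>0$ such that, for every sufficiently large $D$, some $(\eta,s)$-location problem satisfies*
$$\operatorname{dist}\big(b_D(e_1),X^*(f)\big)\ge cD^{M-1/2-s}.$$

*(b) For every positive sequence $\omega_D\to0$, there is a single $(\eta,s)$-location problem for which this distance is at least $\omega_DD^{M-1/2-s}$ for infinitely many $D$.*

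Taking $\omega_D=1/\ln(D+1)$ locates the regularity threshold.

**Corollary 4.6.** *Consider the problems satisfying Assumptions 4.1 and 4.2. If $s>M-1/2$, then $d_H(b_D(\Delta),X^*(f))\to0$ for all of them. If $2\le s<M-1/2$, then for some of them, with $\rho/\mu$ arbitrarily close to one,*
$$\limsup_{D\to\infty}d_H\big(b_D(\Delta),X^*(f)\big)=\infty .$$

For $M\ge3$ strongly convex objectives, bounded derivatives of orders $2,\dots,M$ therefore guarantee convergence, whereas orders $2,\dots,M-1$ do not. By Eq. (4), neither the loss nor the mean squared error reveals the failure.

We next turn to the empirical loss, which is the one that SGD minimizes.

**Theorem 4.7.** *Suppose that Assumptions 4.1 and 4.2 hold, and let $0<\xi<1$. Let $\nu_n$ be the empirical measure of $n\ge C_\xi D^{2M-1}$ independent uniform weights, where $C_\xi$ is a sufficiently large constant depending only on $\xi,M,s,\mu,\rho,B$. With probability at least $1-\xi$, the measure $\nu_n$ is $D$-admissible and*
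$$\|b_{D,\nu_n}-b_D\|_\infty\le\xi D^{M-1/2-s}.$$

For small $\xi$, Theorems 4.4 and 4.5(a) therefore hold for $b_{D,\nu_n}$ with probability at least $1-\xi$, after a change of constants.

One might try to avoid the divergence by choosing the weights more carefully. With many objectives, no choice made independently of the problem succeeds.

**Theorem 4.8.** *Fix $s\ge2$, $M>4s+6$ and $0<\eta<1/8$. There are $c,D_0>0$ such that, for every $D\ge D_0$ and every $D$-admissible $\nu$, some $(\eta,s)$-location problem satisfies*
$$\max_{t\in\Delta}\operatorname{dist}\big(b_{D,\nu}(t),X^*(f)\big)\ge cD^{(M-6)/4-s}.$$

Here the problem may depend on $D$ and $\nu$. Under Assumption 4.1 alone, the theorem applies to all $M\ge15$.

## 5 EXAMPLE

We display the instance behind Theorem 4.5(a) for $M=3$ and $s=2$. Its properties follow from the proof of Lemma B.2.

The first weight $t_1$ has density $2(1-a)$ on $[0,1]$. Let $\varphi_D$ be the orthonormal polynomial of degree $D$ for this density. Fix a nonzero smooth function $\chi\ge0$ supported in $[1/3,2/3]$ and a small $\delta>0$. Put $r:=\delta\chi\varphi_D/D$, and let $Y$ be the orthogonal projection of $r$ onto the polynomials of degree at most $D$. In Eq. (3), take
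$$\psi_m(u,y)=-\int_0^{u_1}r(a)Y'(a)\,da-\frac{r(u_1)}D\sin\big(D(y-Y(u_1))\big)\qquad(m=1,2,3).$$

The Hessian of each objective is within $O(\delta)$ of the identity, and the Pareto set is within $O(\delta/D)$ of the flat triangle $\Delta\times\{0\}$. The two terms of $\psi_m$ are matched so that
$$\nabla f_t\big(t,Y(t_1)\big)=\big(0,\;Y(t_1)-r(t_1)\big).$$
Hence $b_D(t)=(t,Y(t_1))$ solves Eq. (2) exactly. Its vertex $b_D(e_1)$ lies at height $Y(1)=\Theta(\delta\sqrt D)$. A ripple of height $O(1/D)$ in the middle of the Pareto set has moved a vertex of the optimal Bézier triangle by order $\sqrt D$.

## 6 CONCLUDING REMARKS

For a fixed number of smooth strongly convex objectives and uniform weights, we have found the exact worst-case order of the distance between the loss-optimal Bézier simplex and the Pareto set. Under the standard assumptions, minimizing the loss and raising the degree recovers the Pareto set for two objectives, but can fail for three or more. The failure comes from the loss, since the model contains good approximations.

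Our results leave some questions open. At $s=M-1/2$, the error is bounded, but we do not know whether it tends to zero on each fixed problem. We also do not claim that the exponent in Theorem 4.8 is sharp. Finding the best weight distribution for a small number of objectives would be useful.

# Supplementary Materials

## A PROOF OF THE UPPER BOUND

Throughout this section, Assumptions 4.1 and 4.2 hold and $\varepsilon:=D^{1-s}$. We use two kinds of test function in Eq. (2). The first controls the error on the facets of $\Delta$, and the second carries that control into the interior.

*Proof of Lemma 4.3.* On the set $\Omega:=\{t\mid\sum_mt_m=1,\ t_m>-\mu/(2M\rho)\}$, the function $f_t$ is $\mu/2$-strongly convex. Hence $x^*$ extends to $\Omega$, where
$$\|x^*(t)\|\le\tfrac2\mu\|\nabla f_t(0)\|\le C,\qquad\|x^*(t)-x^*(t')\|\le\tfrac2\mu\|\nabla f_{t-t'}(x^*(t'))\|\le C\|t-t'\|.$$
If $s>2$, the implicit function theorem gives, for every $v$ with $\sum_mv_m=0$,
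$$\nabla f_v(x^*)+\nabla^2f_t(x^*)\,\partial_vx^*=0. \tag{5}$$
Repeated differentiation shows that $x^*$ has $C^{\ell-1,\beta}$ norm at most $C$ on $\Omega$. For $s=2$, this is the Lipschitz bound above.

Multiply $x^*$ by a smooth cutoff supported in $\Omega$ and equal to one near $\Delta$. Substitute $t_j=2\cos\theta_j$ for $j<M$. The result is periodic and even in each $\theta_j$, and has the same regularity.

Convolve it with $D^{M-1}K(D\theta)$. Here $K$ is a Schwartz function, even in each variable, whose Fourier transform equals one near zero and is supported in the unit $\ell_1$ ball. We obtain a cosine polynomial of total degree at most $D$, that is, an element $q\in\mathcal P_D^L$.

All moments of $K$ of positive order vanish. Taylor's formula therefore bounds the error by $CD^{1-s}$ and, if $s>2$, its gradient by $CD^{2-s}$. If $s=2$, the convolution multiplies the Lipschitz constant by at most $\|K\|_{L^1}$. Finally, the substitution is bi-Lipschitz for $t_j\in[0,1]$, $\theta_j\in[\pi/3,\pi/2]$. □

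Fix this $q$ and define
$$H(t,z):=f_t(q(t)+z)-f_t(q(t)),\qquad p:=b_D-q,\qquad g(t):=\nabla f_t(b_D(t)).$$
Then $H$ is $C^1$ and $\mu$-strongly convex in $z$, and $g(t)=\nabla_zH(t,p(t))$. We write $\partial_vH$ for the derivative in $t$ with $z$ held fixed.

**Lemma A.1.** *Let $t\in\Delta$, $\sum_mv_m=0$ and $\|v\|\le2$. For all $z,z'\in\mathbb R^L$,*
$$\tfrac\mu4\|z\|^2-C\varepsilon^2\le H(t,z)\le C(\varepsilon^2+\|z\|^2), \tag{6}$$
$$|\partial_vH(t,z)-\partial_vH(t,z')|\le CD(\varepsilon+\|z\|+\|z'\|)\,\|z-z'\|, \tag{7}$$
$$|\partial_vH(t,z)|\le CD(\varepsilon^2+\|z\|^2). \tag{8}$$

*Proof.* Eq. (6) follows from Assumption 4.1 and $\|\nabla f_t(q(t))\|\le C\varepsilon$.

We have $\partial_vH(t,z)=G(q(t)+z)-G(q(t))$, where
$$G(x):=f_v(x)+\langle\nabla f_t(x),\partial_vq(t)\rangle .$$
For Eq. (7), it suffices to show that $G$ is $CD(\varepsilon+\tau)$-Lipschitz on the ball of radius $\tau$ around $x^*=x^*(t)$.

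If $s=2$, then $D\varepsilon=1$ and $\|\partial_vq\|\le C$. The Lipschitz constant is at most $C(1+\tau)$, as required.

If $s>2$, Eq. (5) gives
$$\nabla G(x)=[\nabla f_v(x)-\nabla f_v(x^*)]+[\nabla^2f_t(x)-\nabla^2f_t(x^*)]\,\partial_vx^*+\nabla^2f_t(x)\,\partial_v(q-x^*).$$
Its norm is at most $C(\tau+\tau^\vartheta+D\varepsilon)$, where $\vartheta:=\min\{s-2,1\}$. This suffices when $\vartheta=1$. When $\vartheta<1$, we have $\tau^\vartheta\le D^{-\vartheta}=D\varepsilon$ for $\tau\le1/D$, and $\tau^\vartheta\le D\tau$ for $\tau>1/D$.

Eq. (8) follows by taking $z'=0$, since $H(t,0)=0$ for all $t$. □

The next lemma adapts the multiplier method of Rellich and Pohozaev (1965). Let $\mathbb E_m$ be the uniform average over the facet $\{t_m=0\}$.

**Lemma A.2.** *We have $\mathbb E\|p\|^2\le C\varepsilon^2$, and $\mathbb E_m\|p\|^2\le CD\varepsilon^2$ for every $m$.*

*Proof.* Put $\Phi(t):=H(t,p(t))$. Minimality of $b_D$ gives $\mathbb E\Phi\le0$, so the first claim follows from Eq. (6).

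Write $t=e_m+\lambda(t'-e_m)$, where $t'$ is uniform on the facet and $\lambda$ is independent with density $(M-1)\lambda^{M-2}$. For the vector field $v(t):=t-e_m$, we have $\partial_v=\lambda\partial_\lambda$. Integration by parts in $\lambda$ gives
$$\mathbb E[\partial_v\Phi]=(M-1)(\mathbb E_m\Phi-\mathbb E\Phi).$$
On the other hand, $\partial_v\Phi=\langle g,\partial_vp\rangle+(\partial_vH)(t,p)$. Since $v$ is affine, $\partial_vp\in\mathcal P_D^L$, so the first term has mean zero by Eq. (2). The second has mean at most $CD\varepsilon^2$ by Eq. (8). Hence $\mathbb E_m\Phi\le CD\varepsilon^2$, and Eq. (6) completes the proof. □

Now fix $t_3,\dots,t_M$ with $\sigma:=1-\sum_{m\ge3}t_m>0$. Consider the segment
$$a\mapsto(a,\sigma-a,t_3,\dots,t_M),\qquad0\le a\le\sigma .$$
We regard $p$, $g$ and $H(\cdot,z)$ as functions of $a$, and use a prime for the derivative in $a$. For $0<h<\sigma$, set
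$$\phi_h(a):=\frac{p(h)-p(a)+(a-h)p'(a)}{(a-h)^2},\qquad Q_h(a):=\frac{\|p(a)-p(h)\|}{|a-h|},$$
$$\Psi_h(a):=H(a,p(a))-H(a,p(h)),\qquad R(a):=H'(a,z)\big|_{z=p(a)}.$$
The function $\phi_h$ is a polynomial of degree at most $D$. By Eq. (6),
$$\Psi_h(a)\le C(\varepsilon^2+\|p(a)\|^2)-\tfrac\mu4\|p(h)\|^2. \tag{9}$$

**Lemma A.3.** *Let $N_h:=\{a\in[0,\sigma]\mid|a-h|\le1/D\}$ and $F_h:=[0,\sigma]\setminus N_h$. Then*
$$\begin{aligned}\int_0^\sigma\Big(\langle g,\phi_h\rangle+\frac\mu4Q_h^2\Big)da\le{}&\frac{\Psi_h(0)}h+\frac{\Psi_h(\sigma)}{\sigma-h}-\int_{F_h}\frac{R(a)}{a-h}\,da\\&+CD\big(\varepsilon^2+\|p(h)\|^2\big)+CD^2\int_{N_h}\|p\|^2\,da.\end{aligned} \tag{10}$$

*Proof.* Strong convexity gives
$$\langle g(a),p(h)-p(a)\rangle\le-\Psi_h(a)-\tfrac\mu2\|p(a)-p(h)\|^2 .$$
Also, $\Psi_h'=\langle g,p'\rangle+R-H'(\cdot,p(h))$. For $a\ne h$, these yield
$$\langle g,\phi_h\rangle+\frac\mu2Q_h^2\le\Big(\frac{\Psi_h}{a-h}\Big)'-\frac{R(a)-H'(a,p(h))}{a-h}.$$
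Since $\Psi_h$ is $C^1$ and vanishes at $h$, the quotient $\Psi_h/(a-h)$ extends continuously across $h$. Integrating its derivative gives the two boundary terms in Eq. (10).

On $N_h$, Eq. (7) bounds the last term in absolute value by
$$CD(\varepsilon+\|p(a)\|+\|p(h)\|)\,Q_h\le\tfrac\mu4Q_h^2+CD^2\big(\varepsilon^2+\|p(a)\|^2+\|p(h)\|^2\big),$$
and $N_h$ has length at most $2/D$.

On $F_h$, we keep the term containing $R$ and integrate the other by parts. The set $F_h$ consists of at most two intervals, on which $|a-h|\ge1/D$. Thus
$$\Big|\int_{F_h}\frac{H'(a,p(h))}{a-h}\,da\Big|\le6D\max_a|H(a,p(h))|\le CD\big(\varepsilon^2+\|p(h)\|^2\big).$$
Adding these estimates proves the claim. □

**Lemma A.4.** *If $M=2$, then $\|p\|_\infty^2\le CD\varepsilon^2$. If $M\ge3$, then for all $i\ne j$,*
$$\mathbb E\Big[\frac{\|p(t)\|^2}{\sqrt{t_it_j}}\Big]\le CD\varepsilon^2 .$$

*Proof.* Let $M=2$, so that $\sigma=1$. Lemma A.2 bounds $\|p(0)\|^2$ and $\|p(1)\|^2$ by $CD\varepsilon^2$. Fix $h\in(0,1)$ and put $Z:=\|p(h)\|$. If $\Psi_h(0)$ or $\Psi_h(1)$ is positive, Eq. (9) gives $Z^2\le CD\varepsilon^2$.

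Otherwise, the boundary terms in Eq. (10) are nonpositive. We have $\int\langle g,\phi_h\rangle=0$ by Eq. (2), and $\int|R|\le CD\varepsilon^2$ by Eq. (8) and Lemma A.2. Therefore
$$\int_0^1Q_h^2\,da\le C(D^2\varepsilon^2+DZ^2).$$
On a subinterval of length $\tau$ containing $h$, we have $Z^2\le2\|p(a)\|^2+2\tau^2Q_h(a)^2$. Averaging over this interval gives
$$Z^2\le C\varepsilon^2/\tau+C\tau(D^2\varepsilon^2+DZ^2).$$
Taking $\tau=c/D$ with $c$ small absorbs the last term and proves the first claim.

Now let $M\ge3$. By symmetry, take $(i,j)=(1,2)$. Define
$$w(h):=\frac{\sqrt{h(\sigma-h)}}\sigma,\qquad\phi:=\int_0^\sigma w(h)\,\phi_h\,dh .$$
The functions $\phi$ on the different segments fit together into one polynomial. Indeed, Taylor's formula and the substitution $h=\lambda\sigma$ give, with $\sigma=t_1+t_2$ and $v=e_1-e_2$,
$$\phi(t)=\sigma\int_0^1\sqrt{\lambda(1-\lambda)}\,\sum_{k=2}^D\frac{(\lambda\sigma-t_1)^{k-2}}{k!}\,\partial_v^kp(t)\,d\lambda .$$
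Hence $\phi\in\mathcal P_D^L$.

The weight satisfies $0\le w\le1/2$ and
$$\int_0^\sigma\frac wh\,dh=\int_0^\sigma\frac w{\sigma-h}\,dh=\frac\pi2,\qquad\frac wh+\frac w{\sigma-h}=\frac1{\sqrt{h(\sigma-h)}} .$$
Extended by zero, it also satisfies $|w(h)-w(h')|\le\sqrt{|h-h'|/\sigma}$. Consequently, for every $a\in[0,\sigma]$,
$$\Big|\int_{|a-h|>1/D}\frac{w(h)}{a-h}\,dh\Big|\le\int_0^\sigma\frac{|w(a-\tau)-w(a+\tau)|}\tau\,d\tau\le2\sqrt2 .$$

Multiply Eq. (10) by $w(h)$, discard $Q_h^2$, and integrate in $h$. Use Eq. (9) for the boundary terms. For the term containing $R$, use Fubini's theorem, the last display and Eq. (8). We obtain
$$\begin{aligned}&\int_0^\sigma\langle g,\phi\rangle\,da+\frac\mu4\int_0^\sigma\frac{\|p(h)\|^2}{\sqrt{h(\sigma-h)}}\,dh\\&\qquad\le C\big(\varepsilon^2+\|p(0)\|^2+\|p(\sigma)\|^2\big)+CD\int_0^\sigma(\varepsilon^2+\|p\|^2)\,da .\end{aligned}$$
Finally, integrate over $(t_3,\dots,t_M)$ with respect to Lebesgue measure. The first term vanishes by Eq. (2). The endpoints sweep out the facets $\{t_1=0\}$ and $\{t_2=0\}$, so the right side is at most $CD\varepsilon^2$ by Lemma A.2. □

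We also need two standard inequalities of Nikolskii type.

**Lemma A.5.** *For $P\in\mathcal P_D^L$ and $\bar t\in\Delta$, we have $\|P(\bar t)\|^2\le CD^{2M-2}\,\mathbb E\|P\|^2$. If $M\ge3$ and $\bar t_M$ is a largest coordinate of $\bar t$, then also*
$$\|P(\bar t)\|^2\le CD^{2M-4}\,\mathbb E\big[\|P(t)\|^2/\sqrt{t_1t_2}\,\big].$$

*Proof.* We may assume that $P$ is scalar and $\bar t_M\ge1/M$. In the coordinates $t_1,\dots,t_{M-1}$, the simplex contains the box $\prod_{m<M}[0,l_m]$, where $l_m:=\bar t_m+M^{-2}\le1$.

For a univariate polynomial $S$ of degree at most $k$, the Legendre and Chebyshev expansions give
$$\max_{[0,l]}S^2\le\frac{(k+1)^2}l\int_0^lS^2\,da,\qquad\max_{[0,l]}S^2\le\frac{2k+1}\pi\int_0^l\frac{S^2\,da}{\sqrt{a(l-a)}} .$$
Applying the first inequality in each variable proves the first claim.

Applying the second to $(l_m-a)S(a)$, with $\deg S\le D$, gives $S(\bar t_m)^2\le CD\int_0^{l_m}S^2a^{-1/2}\,da$. Use this for $m=1,2$, and the first inequality for the other $M-3$ variables. The factors multiply to $CD^{2M-4}$. □

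*Proof of Theorem 4.4.* We have $\|p\|_\infty^2\le CD^{2M-3}\varepsilon^2$. For $M=2$, this is Lemma A.4. For $M\ge3$, it follows from Lemmas A.4 and A.5 after relabeling the coordinates at each point. Hence
$$\|b_D-x^*\|_\infty\le\|p\|_\infty+C\varepsilon\le CD^{M-1/2-s}.$$
The bound on $d_H$ follows from Theorem 2.1. □

## B PROOF OF THE LOWER BOUND

Consider a probability density $w(a)\propto(1-a)^\alpha a^{\alpha'}$ on $[0,1]$, with $\alpha,\alpha'\ge0$. Let $\varphi_n$ be its orthonormal polynomials, with positive leading coefficients. We use the following facts from Szegő (1975, Eqs. (4.1.1) and (4.3.3), Theorems 7.32.1, 7.32.2 and 8.21.8).

**(J1)** The ratio $\varphi_n(1)/n^{\alpha+1/2}$ has a positive limit, and $\max_{[0,1]}|\varphi_n|$ grows at most polynomially.

**(J2)** We have $|\varphi_n(a)|\le C(1-a)^{-\alpha/2-1/4}a^{-\alpha'/2-1/4}$, uniformly in $n$.

**(J3)** With $a=\cos^2(\theta/2)$, uniformly on compact subsets of $(0,\pi)$,
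$$\varphi_n(a)\sqrt{w(a)\,|da/d\theta|}=\sqrt{2/\pi}\,\cos(n\theta+\vartheta(\theta))+o(1),$$
where $\vartheta$ is an affine function independent of $n$.

**Lemma B.1.** *Let $\chi\in C^\infty[0,1]$ be nonnegative and nonzero, with $\chi(0)=\chi(1)=0$. Put $c_{n,i}:=\int\chi\varphi_n\varphi_iw\,da$. Then $\sum_{i\le n}|c_{n,i}|\le C$. If $k_i/i^\lambda$ has a positive limit for some $\lambda\ge0$, then so does $n^{-\lambda}\sum_{i\le n}c_{n,i}k_i$.*

*Proof.* By orthogonality, $c_{n,n-j}$ is unchanged when a polynomial of degree less than $j$ is subtracted from $\chi$. Jackson's theorem and the Cauchy–Schwarz inequality give $|c_{n,n-j}|\le C(1+j)^{-2}$. This proves the first claim.

For fixed $j$, we have
$$c_{n,n-j}\longrightarrow\chi_j:=\frac1\pi\int_0^\pi\chi\big(\cos^2(\theta/2)\big)\cos j\theta\,d\theta .$$
For $\chi$ compactly supported in $(0,1)$, this follows from (J3) and the Riemann–Lebesgue lemma. The general case follows by uniform approximation.

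By dominated convergence, $\sum_{i\le n}c_{n,i}k_i/k_n\to\sum_{j\ge0}\chi_j$. The cosine series at $\theta=0$ gives $\chi_0+2\sum_{j\ge1}\chi_j=\chi(1)=0$. The limit is therefore $\chi_0/2>0$. □

In the rest of this section, all perturbations in Eq. (3) have the form $\psi_m(u,y)=\psi(u_1,y)$. Let $d_D(\psi)$ be the distance from $b_D(e_1)$ to the Pareto set of the resulting problem.

Let $\mathcal S$ be the set of $\psi\in C^\infty(\mathbb R^2)$ such that $|\psi|_s<1/8$ and $\nabla\psi$ vanishes outside $J\times\mathbb R$, for some compact interval $J\subset(1/4,3/4)$.

**Lemma B.2.** *Let $\psi\in\mathcal S$ and $0<\eta'<1/8-|\psi|_s$. There is $c>0$ such that, for every sufficiently large $D$, some $\tilde\psi\in\mathcal S$ satisfies*
$$|\tilde\psi-\psi|_s\le\eta',\qquad d_D(\tilde\psi)\ge cD^{M-1/2-s}.$$

*Proof.* We choose the desired Bézier simplex first, and then perturb $\psi$ to make it optimal. Fix $\delta\in(0,1]$, to be specified below. Constants may depend on $\psi$ but not on $\delta$, and $D$ is large in terms of both.

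*Step 1: the Pareto set.* For the problem defined by $\psi$,
$$x^*(t)=(\gamma_1(t_1),t_2,\dots,t_M,\gamma_2(t_1)),$$
where the smooth curve $\gamma\colon\mathbb R\to\mathbb R^2$ is the unique solution of
$$\gamma(a)+\nabla\psi(\gamma(a))=(a,0). \tag{11}$$
We have $\gamma(a)=(a,0)$ for $a\notin J$, and $|\gamma_2|<1/8$. Differentiating Eq. (11) gives $\gamma_1'\ge8/9$.

*Step 2: the target.* Take $w(a)=(M-1)(1-a)^{M-2}$, the density of $t_1$. Let $\Pi$ be the $L^2(w)$ projection onto polynomials of degree at most $D$. Fix $\chi$ as in Lemma B.1, supported in $[1/3,2/3]$, and enlarge $J$ to contain this interval. Set
$$r:=\delta D^{1-s}\chi\varphi_D,\qquad\Gamma:=(\Pi\gamma_1,\ \Pi\gamma_2+\Pi r).$$

The expansion coefficients of the smooth curve $\gamma$ decay faster than any power, by Jackson's theorem. By (J1) and Markov's polynomial inequality, $\Pi\gamma-\gamma$ and each of its derivatives tend to zero on $[0,1]$ faster than any power of $D$.

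By (J2) and Lemma B.1, the polynomials $\varphi_D$ and $\Pi(\chi\varphi_D)$ are bounded on $[1/8,7/8]$. Bernstein's inequality bounds their $j$th derivatives on $[1/4,3/4]$ by $CD^j$. On this interval, for $0\le j\le\ell+1$, we therefore have
$$|r^{(j)}|+\|(\Gamma-\gamma)^{(j)}\|\le C\delta D^{1-s+j}. \tag{12}$$
Lemma B.1 with $k_i=\varphi_i(1)$ and $\lambda=M-3/2$ gives
$$\Gamma_1(1)=1+o(1),\qquad\Gamma_2(1)\ge c\delta D^{M-1/2-s}. \tag{13}$$

*Step 3: the perturbation.* On $[0,1]$, define
$$V(a):=\nabla\psi(\gamma(a))-\nabla\psi(\Gamma(a))-(0,r(a)).$$
Fix a compact interval $J'\subset(1/4,3/4)$ containing $J$ in its interior. Since $\Gamma_1\to\gamma_1$ uniformly, $V$ vanishes outside $J'$. Moreover,
$$\nabla\psi(\Gamma)-\nabla\psi(\gamma)=\Big(\int_0^1\nabla^2\psi\big(\gamma+\tau(\Gamma-\gamma)\big)\,d\tau\Big)(\Gamma-\gamma).$$
By Eq. (12), the $j$th derivative of this matrix is $O(D^j)$ on $J'$. Hence $\|V^{(j)}\|\le C\delta D^{1-s+j}$ for $j\le\ell+1$.

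The function $\Gamma_1$ is increasing on $[0,1]$, and the derivatives of its inverse up to order $\ell+1$ are bounded uniformly in $D$. Define
$$W(\Gamma_1(a),y):=\int_0^a\langle V,\Gamma'\rangle\,da'+\frac{V_2(a)}D\sin\big(D(y-\Gamma_2(a))\big).$$
This function is constant on each side of $\Gamma_1(J')\times\mathbb R$, and we extend it to $\mathbb R^2$ by these constants. For large $D$, we have $\Gamma_1(J')\subset(1/4,3/4)$.

Since $s\ge2$, Eq. (12) gives $\|\Gamma^{(j)}\|\le CD^{j-1}$ on $J'$ for $1\le j\le\ell+1$. The $j$th derivatives of the sine factor are thus $O(D^j)$. The product and chain rules now give
$$\|\nabla^jW\|\le C\delta D^{j-s}\qquad(1\le j\le\ell+1).$$
By Eq. (1), $|W|_s\le C\delta$. Choose $\delta$ so that this is at most $\eta'$, and put $\tilde\psi:=\psi+W\in\mathcal S$.

*Step 4: optimality.* Along the curve $\Gamma$, we have $\partial_yW=V_2$ and $(W\circ\Gamma)'=\langle V,\Gamma'\rangle$. As $\Gamma_1'>0$, it follows that $\nabla W(\Gamma)=V$. Using Eq. (11), we find
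$$\Gamma(a)+\nabla\tilde\psi(\Gamma(a))-(a,0)=\Gamma(a)-\gamma(a)-(0,r(a)).$$
The right side is orthogonal in $L^2(w)$ to all polynomials of degree at most $D$.

Let $b(t):=(\Gamma_1(t_1),t_2,\dots,t_M,\Gamma_2(t_1))$. For the problem defined by $\tilde\psi$, the left side at $a=t_1$ consists of the first and last coordinates of $\nabla f_t(b(t))$. The other coordinates vanish.

The vector $(t_2,\dots,t_M)/(1-t_1)$ is independent of $t_1$. Hence $\mathbb E[\phi(t)\mid t_1]$ is a polynomial of degree at most $D$ whenever $\phi\in\mathcal P_D$. Thus $b$ satisfies Eq. (2), and $b=b_D$.

*Step 5: the distance.* Apply Step 1 to $\tilde\psi$. A Pareto point with first coordinate at least $3/4$ has last coordinate zero, so its distance from $b_D(e_1)$ is at least $\Gamma_2(1)$. Any other Pareto point has distance at least
$$\max\{1/8,\ \Gamma_2(1)-1/8\}\ge\Gamma_2(1)/2 .$$
Eq. (13) completes the proof. □

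*Proof of Theorem 4.5.* Part (a) is Lemma B.2 with $\psi=0$ and $\eta'=\eta$.

For (b), we use the classical gliding hump argument. Suppose that $|\psi|_s,|\psi'|_s\le1/8$. By strong convexity, the two solution maps differ by at most $2|\psi-\psi'|_s$ uniformly. By Eq. (2) and strong convexity, the two minimizers $b_D$ differ by at most the same amount in $L^2$. Thus $d_D$ is continuous with respect to $|\cdot|_s$ for each fixed $D$.

Start with $\psi^{(0)}=0$, $D_0=1$ and $\eta_1=\eta/2$. Since $\omega_D\to0$, Lemma B.2 provides $D_j>D_{j-1}$ and $\psi^{(j)}\in\mathcal S$ such that
$$|\psi^{(j)}-\psi^{(j-1)}|_s\le\eta_j,\qquad d_{D_j}(\psi^{(j)})>\omega_{D_j}D_j^{M-1/2-s}.$$
Choose $0<\eta_{j+1}\le\eta_j/2$ so that the strict inequality persists within distance $2\eta_{j+1}$ of $\psi^{(j)}$, and continue.

After normalizing $\psi^{(j)}(0)=0$, the sequence converges to a function $\psi$ with $|\psi|_s\le\eta$ and $|\psi-\psi^{(j)}|_s\le2\eta_{j+1}$ for all $j$. This function satisfies the required inequality at every $D_j$. □

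## C EMPIRICAL LOSS

*Proof of Theorem 4.7.* Let $z(t)\in\mathbb R^N$ list an orthonormal basis of $\mathcal P_D$ for the uniform measure. Lemma A.5 gives $\|z(t)\|^2\le K:=CD^{2M-2}$, and hence $N\le K$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider $n$ independent positive semidefinite $N\times N$ matrices with mean $I$ and norm at most $K$. Their average has an eigenvalue below $1/2$ with probability at most $Ne^{-n/(8K)}$.

Apply this to $z(t_i)z(t_i)^\top$. For large $C_\xi$, the probability is at most $\xi/2$. Outside this event, $\nu_n$ is $D$-admissible, and the empirical loss is $\mu/2$-strongly convex in the coefficients with respect to $z$.

Its gradient at $b_D$ is $G:=\frac1n\sum_iz(t_i)g(t_i)^\top$, with $g$ as in Appendix A. The summands have mean zero by Eq. (2), and $\mathbb E\|g\|^2\le CD^{2-2s}$ by Eq. (4). Markov's inequality gives $\|G\|_{\mathsf F}^2\le CKD^{2-2s}/(\xi n)$ with probability at least $1-\xi/2$. On the intersection of the two good events,
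$$\|b_{D,\nu_n}-b_D\|_\infty^2\le\frac{4K}{\mu^2}\|G\|_{\mathsf F}^2\le\frac{CD^{4M-2-2s}}{\xi n}\le\xi^2D^{2M-1-2s},$$
provided that $C_\xi$ is large enough. □

## D ARBITRARY WEIGHT DISTRIBUTIONS

We first need a lower bound for linear projections. It is the simplex analogue of a result of Sündermann (1984) for the ball. The proof is a form of Berman's classical averaging argument, and we include it because we need control of the degree of the test polynomial.

**Lemma D.1.** *Let $M\ge3$ and let $D$ be sufficiently large in terms of $M$. For every linear projection $\Pi$ of $\mathcal P_{D+M}$ onto $\mathcal P_D$, there is $r_0\in\mathcal P_{D+M}$ with $\|r_0\|_\infty=1$ and $\|\Pi r_0\|_\infty\ge cD^{M/2-1}$.*

*Proof.* Let $d\zeta$ be the uniform probability measure on the unit sphere of $\mathbb R^M$, and write $\zeta^2:=(\zeta_1^2,\dots,\zeta_M^2)\in\Delta$. The map $P\mapsto P(\zeta^2)$ identifies $\mathcal P_D$ with the polynomials of degree at most $2D$ on the sphere that are invariant under coordinate sign changes.

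This space is the direct sum of the invariant spherical harmonics of degrees $0,2,\dots,2D$. The summand of degree $2j$ has dimension $\dim\mathcal P_j-\dim\mathcal P_{j-1}=\binom{j+M-2}{M-2}$.

For fixed $\zeta'$, the variable $(1+\langle\zeta,\zeta'\rangle)/2$ has the density of Appendix B with $\alpha=\alpha'=(M-3)/2$. Take $\chi(a):=a^M(1-a)^M$ and $F:=\chi\varphi_{2D}$. By (J2), $|F|\le C$ on $[0,1]$. Define
$$(TP)(\zeta'):=\int F\Big(\frac{1+\langle\zeta,\zeta'\rangle}2\Big)P(\zeta^2)\,d\zeta .$$
By the Funk–Hecke formula, this kernel multiplies harmonics of degree $i$ by $c_{2D,i}/\varphi_i(1)$. In particular, $T$ maps $\mathcal P_D$ into itself. By symmetry, $c_{2D,i}=0$ for odd $i$. Thus (J1) and Lemma B.1 give
$$\operatorname{Tr}T=\sum_{i\le2D}\frac{c_{2D,i}}{\varphi_i(1)}\binom{\lfloor i/2\rfloor+M-2}{M-2}\ge cD^{M/2-1}.$$

Averaging the kernel over the sign changes of $\zeta'$ gives a polynomial $r_\zeta\in\mathcal P_{D+M}$ with $\|r_\zeta\|_\infty\le C$. For $P\in\mathcal P_D$, we have $TP=\int P(\zeta^2)\,r_\zeta\,d\zeta$. Since $\Pi TP=TP$, it follows that
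$$TP=\int P(\zeta^2)\,\Pi r_\zeta\,d\zeta,\qquad\operatorname{Tr}T=\int(\Pi r_\zeta)(\zeta^2)\,d\zeta .$$
Hence $\|\Pi r_\zeta\|_\infty\ge cD^{M/2-1}$ for some $\zeta$. Normalizing this $r_\zeta$ proves the claim. □

*Proof of Theorem 4.8.* We build a problem whose optimal Bézier simplex reproduces a linear projection exactly. Let $\Pi$ be the $L^2(\nu)$ projection onto $\mathcal P_D$. Take $r_0$ from Lemma D.1 and put $\Lambda:=\|\Pi r_0\|_\infty$. For a small constant $\delta>0$, set
$$r:=\delta\Lambda^{-1/2}D^{-s-1}r_0,\qquad Y:=\Pi r,\qquad E:=\|Y\|_\infty .$$
Then
$$E\ge c\delta D^{(M-6)/4-s},\qquad E\|r\|_\infty=\delta^2D^{-2s-2}. \tag{14}$$
Since $M>4s+6$, we have $E\ge1$ for large $D$, uniformly in $\nu$.

Regard $r$ and $Y$ as polynomials in the first $M-1$ coordinates of $u\in\mathbb R^M$. Markov's inequality on a simplex states that $\|\nabla P\|_\infty\le Ck^2\|P\|_\infty$ for polynomials of degree at most $k$ (Wilhelmsen, 1974). Iterating it and applying Taylor's formula, we find that within distance $D^{-2}$ of $\Delta$,
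$$\|\nabla^jr\|\le C\|r\|_\infty D^{2j},\qquad\|\nabla^jY\|\le CED^{2j}\qquad(0\le j\le\ell+2).$$

Let $\kappa$ be a smooth cutoff supported in this neighborhood and equal to one near $\Delta$, with $\|\nabla^j\kappa\|\le CD^{2j}$ for $j\le\ell+1$. Fix a smooth compactly supported function $S$ with $S(y)=y$ on $[-2,2]$. Define
$$\psi_m(u,y):=\kappa(u)\Big[-r(u)\,E\,S(y/E)+Y(u)\,\langle\nabla r(u),u-e_m\rangle\Big].$$
By Eq. (14) and $E\ge1$, we have $\|\nabla^j\psi_m\|\le C\delta^2D^{2(j-s)}$ for $1\le j\le\ell+1$. Eq. (1) with $\lambda=D^2$ gives $|\psi_m|_s\le C\delta^2$. Choose $\delta$, depending only on $M,s,\eta$, so that this is at most $\eta$.

Near the point $(u,y)=(t,Y(t))$, we have
$$\sum_mt_m\psi_m(u,y)=-r(u)\,y+Y(u)\,\langle\nabla r(u),u-t\rangle .$$
At that point, the gradient in $u$ is $-Y\nabla r+Y\nabla r=0$, and the derivative in $y$ is $-r(t)$. Therefore
$$\nabla f_t(t,Y(t))=\big(0,\;Y(t)-r(t)\big).$$
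This is orthogonal to $\mathcal P_D^{M+1}$ in $L^2(\nu)$, so Eq. (2) gives $b_{D,\nu}(t)=(t,Y(t))$.

Every Pareto point satisfies $y=-\sum_mt_m\partial_y\psi_m$ for some $t\in\Delta$, and hence $|y|\le\eta$. At a weight where $|Y|=E$, the distance from $b_{D,\nu}(t)$ to the Pareto set is thus at least $E-\eta\ge E/2$. Eq. (14) completes the proof. □
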